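\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{fullpage}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}

\newcommand{\R}{{\mathbb R}}
\renewcommand{\P}{{\mathbf P}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\D}{{\mathcal D}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\T}{{\mathcal T}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\1}{{\mathbf 1}}
\newcommand{\FPR}{\mathrm{FPR}}
\newcommand{\tight}{\mathrm{tight}}
\newcommand{\sign}{\mathrm{sign}}
\newcommand{\Eqn}[1]{Eq.~(\ref{#1})}

\begin{document}

\title{Short Proofs of the Generalization and Optimization Guarantees\\ for the Partial Area Under the ROC Curve}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The partial AUC is the area under the ROC curve between two false positive rates $\alpha$ and $\beta$. Narasimhan and Agarwal (2016) proved a VC-dimension generalization bound for this measure, and gave a polynomial time algorithm for the combinatorial problem in its structural SVM surrogate. Both arguments keep track of which negative instances lie in the range $[\alpha,\beta]$, and this set changes with the ranking.

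We give short proofs that only count the negatives above each positive instance. The partial AUC risk is the average of a ramp function of this count. The generalization bound follows in two steps, one because the ramp is Lipschitz and one because it is monotone. The proof covers every interval $[\alpha,\beta]$, non-integer $n\alpha$ and $n\beta$, and tied scores, and gives a two-sided bound with constant $4$. Its only external ingredient beyond elementary probability is Sauer's lemma. The same count solves the combinatorial problem in closed form.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In screening and ranking problems, often only a small range of false positive rates (FPRs) is of practical use. A scoring function is then judged by its partial AUC, the normalized area under its ROC curve over that range $[\alpha,\beta]$. Narasimhan and Agarwal \cite{NA} established two principal guarantees for learning with this measure. The statistical one \cite[Theorem~9]{NA} bounds the population risk by the empirical risk, uniformly over any class of scoring functions whose thresholded classifiers have finite VC dimension. The algorithmic one \cite[Proposition~2, Theorem~8 and Algorithm~3]{NA} says that the most-violated constraint of their structural SVM can be found in polynomial time. Our main subject is the first, which has by far the longer proof, but we reprove both.

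The proof of the generalization bound in \cite{NA} selects the relevant negatives by a threshold. It introduces a population threshold, an empirical threshold and two intermediate risks, and then bounds three error terms by three different arguments. It is written out for $\alpha=0$, integer $n\beta$ and no ties. General intervals are left to a subtraction of the risks in $[0,\beta]$ and $[0,\alpha]$. This needs some care, since subtracting the final bounds would multiply the error from the positive sample by $(\beta+\alpha)/(\beta-\alpha)$.

We sum over the negatives first. Suppose a fraction $u$ of all negatives is ranked above a given positive instance. Then the fraction of the negatives in the range $[\alpha,\beta]$ that is ranked above it is
\[
\min\Big\{1,\ \frac{(u-\alpha)_+}{\beta-\alpha}\Big\},\qquad\text{where } (z)_+=\max\{0,z\}.
\]
This ramp is Lipschitz, which controls the error from sampling the negatives. It is also monotone with values in $[0,1]$, which controls the error from sampling the positives. No threshold has to be estimated, and the general interval is no harder than $[0,\beta]$.

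In the structural SVM problem only the convex part of the ramp is visible. Writing this part as the larger of two linear functions gives the optimum in a single inequality. That inequality replaces the reduction to the top negatives, the exchange argument and the row-by-row search of \cite{NA}.

\subsection{Related Work}
The VC bound of \cite{NA} was extended to the two-way partial AUC by Yang et al.\ \cite{Yang}. Shao et al.\ \cite{Shao} give a simpler generalization analysis through an instance-wise minimax reformulation, developed further in \cite{Jiang}. Their analysis, like the earlier one of Kar et al.\ \cite{Kar}, concerns a surrogate loss and not the discrete risk studied here. Maurer and Pontil \cite{MP} prove uniform bounds for weighted areas under the ROC curve with Lipschitz weights, and show that discontinuous weights can make plug-in estimation inconsistent. The weight of the partial AUC is discontinuous; we use only that its integral is Lipschitz. Cl\'emen\c{c}on et al.\ \cite{CLV} treat two-sample rank statistics with twice differentiable score-generating functions and smooth score densities. Kumagai et al.\ \cite{Kum} analyze a threshold-based estimator for positive-unlabeled data, starting, as we and \cite{NA} do, from uniform errors of tail probabilities.

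The individual ideas we use are known. The fraction of negatives above a positive is its \emph{placement value} \cite{PC}, and Cai and Dodd \cite{CD} express the partial AUC through truncated placement values. Varying the two empirical distributions in a rank statistic separately goes back at least to Chernoff and Savage \cite{CS}. The closest relative of our Proposition~\ref{prop:stable} is a lemma of Hajek and Kang \cite[Lemma~1]{HK}, which bounds the L\'evy distance between two ROC curves by the larger of two Kolmogorov distances. Our inequality is a counterpart for areas that keeps the two distances apart, as the bound of \cite{NA} requires. Describing an ordering by how it interleaves positives and negatives is standard for structural SVMs \cite{Joa,Yue,NA,Moh}. Our contribution is to show how little else the theorems of \cite{NA} need.

\subsection{Paper organization}
Section~\ref{sec:prelims} fixes notation, and Section~\ref{sec:ramp} rewrites the risks in terms of the ramp. Section~\ref{sec:svm} treats the structural SVM surrogate. Section~\ref{sec:gen} proves the generalization bound and can be read directly after Section~\ref{sec:ramp}. The appendix contains a proof of the classical VC inequality.

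\section{Preliminaries and Background}
\label{sec:prelims}
\subsection{Problem Setting}
The sample consists of positives $S_+=(x_1^+,\dots,x_m^+)\sim\D_+^m$ and negatives $S_-=(x_1^-,\dots,x_n^-)\sim\D_-^n$ in an instance space $X$. Their empirical distributions are $\widehat\D_+$ and $\widehat\D_-$. We fix $0\le\alpha<\beta\le1$ and set $j_\alpha=\lfloor n\alpha\rfloor$ and $j_\beta=\lceil n\beta\rceil$, so that $j_\alpha<j_\beta$. As usual, scoring functions $f:X\to\R$ and suprema over classes of them are assumed measurable.

\textbf{Partial AUC risk.} Let $\FPR_f(t)=\D_-(f>t)$ and $\FPR_f^{-1}(u)=\inf\{t:\FPR_f(t)\le u\}$. The risk of $f$ is one minus its partial AUC as defined in \cite[Section~2.1]{NA}:
\begin{equation}
R[f]=\frac1{\beta-\alpha}\int_\alpha^\beta \D_+\big(f\le \FPR_f^{-1}(u)\big)\,du .
\label{eqn:risk}
\end{equation}
In \cite[Section~7]{NA} the risk is written in the pairwise form
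\begin{equation}
\frac1{\beta-\alpha}\,\P_{x^+\sim\D_+,\,x^-\sim\D_-}\Big[f(x^+)\le f(x^-),\ \ \FPR_f\big(f(x^-)\big)\in[\alpha,\beta]\Big].
\label{eqn:pair}
\end{equation}
The two agree under the assumption of no ties made in the proof there. Indeed, $\FPR_f$ is then continuous, so for $U$ uniform on $(0,1)$ the variable $\FPR_f^{-1}(U)$ has the law of $f(x^-)$ and satisfies $\FPR_f(\FPR_f^{-1}(U))=U$. We work with \Eqn{eqn:risk} and allow ties.\footnote{With ties, no generalization bound holds for \Eqn{eqn:pair}. For constant $f$ and the range $[0,1/2]$ it equals $2$, whereas the empirical risk and \Eqn{eqn:risk} both equal $1$.}

\textbf{Empirical risk.} List the negatives as $x^-_{(1)},\dots,x^-_{(n)}$ in non-increasing order of $f$. Then
\begin{equation}
\widehat R[f]=\frac1K\sum_{i=1}^m\sum_{j=j_\alpha+1}^{j_\beta}\1\big(f(x_i^+)\le f(x^-_{(j)})\big),
\qquad K=m(j_\beta-j_\alpha).
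\label{eqn:emp}
\end{equation}

\subsection{Background on Uniform Convergence}
For a nonempty class $\F$ of scoring functions, let $d$ be the VC dimension of $\T_\F=\{\sign\circ(f-t): f\in\F,\ t\in\R\}$, that is, of the sets $\{f>t\}$. We assume $d<\infty$. Varying $t$ shows that $d\ge1$. A \emph{half-line} in $\R$ may be open or closed and may point in either direction; we count $\emptyset$ and $\R$ as half-lines.

\begin{lemma}[Vapnik and Chervonenkis \cite{VC}]
\label{lem:vc}
Let $\widehat\D$ be the empirical distribution of $N$ independent draws from a distribution $\D$ on $X$. For every $\epsilon>0$,
\[
\P\Big[\sup_{f\in\F}\ \sup_{\textup{half-lines }I}\big|\D(f\in I)-\widehat\D(f\in I)\big|>\epsilon\Big]\le 2(2N+1)^d\,e^{-N\epsilon^2/2}.
\]
\end{lemma}
\noindent The standard proof takes a few lines and is given in Appendix~\ref{app:vc}.

\section{Partial AUC Risk as an Average of Ramps}
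\label{sec:ramp}
For $a<b$ and $u\in\R$, let
\[
\psi_{a,b}(u)=\min\Big\{1,\ \frac{(u-a)_+}{b-a}\Big\}
\]
be the fraction of the interval $[a,b]$ that lies below $u$. This is non-decreasing and $\frac1{b-a}$-Lipschitz in $u$, and it can only decrease when the endpoints $a,b$ move to the right. We write
\[
\psi=\psi_{\alpha,\beta},\qquad \widehat\psi=\psi_{j_\alpha/n,\;j_\beta/n},\qquad
G(t)=\D_-(f\ge t),\qquad \widehat G(t)=\widehat\D_-(f\ge t).
\]

\begin{prop}
\label{prop:ramp}
For every scoring function $f$,
\[
R[f]=\E_{x\sim\D_+}\big[\psi\big(G(f(x))\big)\big]
\qquad\text{and}\qquad
\widehat R[f]=\E_{x\sim\widehat\D_+}\big[\widehat\psi\big(\widehat G(f(x))\big)\big].
\]
\end{prop}
\begin{proof}
The inequality $t\le\FPR_f^{-1}(u)$ means that $\FPR_f(t')>u$ for all $t'<t$. Since $\inf_{t'<t}\FPR_f(t')=G(t)$, it holds for $u<G(t)$ and fails for $u>G(t)$. So it holds on a fraction $\psi(G(t))$ of $[\alpha,\beta]$. Likewise, $t\le f(x^-_{(j)})$ holds exactly when $j\le n\widehat G(t)$, that is, for a fraction $\widehat\psi(\widehat G(t))$ of the indices $j_\alpha+1,\dots,j_\beta$. Now put $t=f(x)$ and average over the positives in Eqs.~(\ref{eqn:risk}) and (\ref{eqn:emp}).
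\end{proof}

\section{Structural SVM Approach for Partial AUC in $[\alpha,\beta]$}
\label{sec:svm}
In this section $X$ is Euclidean and $f(x)=w^\top x$. Let $p_i=w^\top x_i^+$, and let $s_1\ge\dots\ge s_n$ be the scores of the negatives.

\subsection{Finding the Most-Violated Constraint}
A constraint of the structural SVM in \cite{NA} is a pair $(Z,\pi)$. Here $Z=(z_1,\dots,z_{j_\beta})$ is a choice of $j_\beta$ of the negatives, listed by non-increasing score. The matrix $\pi\in\{0,1\}^{m\times j_\beta}$ comes from an arbitrary linear ordering of $S_+$ and $Z$, with $\pi_{ij}=1$ when $z_j$ is placed above $x_i^+$. Let $(j)_\pi$ be the index of the $j$-th negative in that ordering. The surrogate is $\widehat R^\tight(w)=\max_{Z,\pi}H_w(Z,\pi)$, where\footnote{This is the normalization used in the proofs of \cite{NA}. Dividing the second inner sum by $mj_\beta$ instead of $K$ amounts to rescaling $w$ by a positive constant.}
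\begin{equation}
H_w(Z,\pi)=\frac1K\sum_{i=1}^m\bigg[\sum_{j=j_\alpha+1}^{j_\beta}\pi_{i,(j)_\pi}+\sum_{j=1}^{j_\beta}\pi_{ij}\,(w^\top z_j-p_i)\bigg].
\label{eqn:H}
\end{equation}
A most-violated constraint is a maximizer of $H_w$. For a margin $\gamma\in\{0,1\}$, define
\[
h_i(\gamma)=\sum_{j=1}^{j_\beta}(\gamma+s_j-p_i)_+\;-\;\gamma j_\alpha ,
\]
and let $\gamma_i\in\{0,1\}$ maximize $h_i$.

\begin{theorem}
\label{thm:mvc}
For every $w$ and every sample,
\[
\widehat R^\tight(w)=\frac1K\sum_{i=1}^m\max\{h_i(0),h_i(1)\}.
\]
The maximum of $H_w$ is attained by the top $j_\beta$ negatives $\bar Z$ and the matrix $\bar\pi_{ij}=\1(\gamma_i+s_j-p_i\ge0)$, whose rows are non-increasing. If $s_1,\dots,s_{j_\beta}$ are distinct, every maximizer of $H_w(\bar Z,\cdot)$ has non-increasing rows.
\end{theorem}
\begin{proof}
The $r_i=\sum_j\pi_{ij}$ negatives placed above $x_i^+$ are the first $r_i$ negatives of the ordering. So the first inner sum in \Eqn{eqn:H} is $(r_i-j_\alpha)_+=\max_{\gamma\in\{0,1\}}\gamma(r_i-j_\alpha)$. Since $w^\top z_j\le s_j$,
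\[
K\,H_w(Z,\pi)=\sum_{i=1}^m\max_{\gamma\in\{0,1\}}\bigg[\sum_{j=1}^{j_\beta}\pi_{ij}(\gamma+w^\top z_j-p_i)-\gamma j_\alpha\bigg]
\le\sum_{i=1}^m\max_{\gamma\in\{0,1\}}h_i(\gamma).
\]
Taking $\gamma=\gamma_i$ in row $i$ shows that $(\bar Z,\bar\pi)$ gives equality. The matrix $\bar\pi$ does come from an ordering: sort the instances by the scores $p_i-\gamma_i$ and $s_j$, placing negatives first in a tie.

For any maximizer $\pi$ of $H_w(\bar Z,\cdot)$, equality holds in each row $i$. Hence, for some $\gamma$, we have $\pi_{ij}=1$ wherever $\gamma+s_j-p_i>0$ and $\pi_{ij}=0$ wherever $\gamma+s_j-p_i<0$. With distinct scores at most one entry lies between these two blocks, so the row is non-increasing.
\end{proof}

The matrices with non-increasing rows form the restricted search space $\Pi^w_{m,j_\beta}$ of \cite{NA}, so this contains their Proposition~2 and Theorem~8.

\textbf{Time complexity.} Sort the negative scores and store their prefix sums. One binary search then gives the number of indices $j\le j_\beta$ with $s_j\ge p_i-\gamma$, and hence $h_i(\gamma)$. Given the scores, we thus obtain $\bar Z$ and the row sums of $\bar\pi$, which determine $\bar\pi$, in time $O(n\log n+m\log(j_\beta+1))$. This is within the running time obtained in \cite{NA}.

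\subsection{Characterization for $\widehat R^\tight$}
The closed form also gives the comparison with the hinge surrogate in \cite[Theorem~7]{NA}.\footnote{In the lower bound we sum the margin-one terms over $j_\alpha<j\le j_\beta$, as in the proof given there.} Put $s_0=+\infty$ and
\[
T_i=\sum_{j=1}^{j_\alpha}(s_j-p_i)_++\sum_{j=j_\alpha+1}^{j_\beta}(1+s_j-p_i)_+ .
\]
\begin{cor}
We have $\sum_{i:\,p_i<s_{j_\alpha}}T_i\le K\widehat R^\tight(w)\le\sum_{i=1}^mT_i$. The upper bound is an equality if $|p_i-s_j|\ge1$ for all $i,j$.
\end{cor}
\begin{proof}
Clearly $0\le h_i(0)\le T_i$. Also $(1+z)_+-1\le(z)_+$, with equality for $z\ge0$. So $h_i(1)\le T_i$, with equality if $p_i<s_{j_\alpha}$. This proves both bounds. Under the last hypothesis every other $i$ has $p_i\ge s_{j_\alpha}+1$, so the terms with $j>j_\alpha$ vanish and $h_i(0)=T_i$.
\end{proof}

\section{Generalization Bound for Partial AUC}
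\label{sec:gen}
We now prove \cite[Theorem~9]{NA}, in two-sided form and with an explicit constant.

\begin{theorem}
\label{thm:gen}
Let $0\le\alpha<\beta\le1$, $\delta\in(0,1)$ and $m,n\ge2$, and let $d$ be the VC dimension of $\T_\F$. With probability at least $1-\delta$, every $f\in\F$ satisfies
\[
\big|R[f]-\widehat R[f]\big|\le 4\Bigg(\sqrt{\frac{d\ln m+\ln(1/\delta)}{m}}+\frac1{\beta-\alpha}\sqrt{\frac{d\ln n+\ln(1/\delta)}{n}}\Bigg).
\]
\end{theorem}

The part of the proof that concerns the partial AUC is deterministic. Let
\[
\epsilon_\pm(f)=\sup_{\text{half-lines }I}\big|\D_\pm(f\in I)-\widehat\D_\pm(f\in I)\big| .
\]

\begin{prop}
\label{prop:stable}
For every sample and every scoring function $f$,
\[
\big|R[f]-\widehat R[f]\big|\le\epsilon_+(f)+\frac{\epsilon_-(f)+1/n}{\beta-\alpha}.
\]
\end{prop}
\begin{proof}
Let $\ell=\psi\circ G$ and $\widehat\ell=\widehat\psi\circ\widehat G$. By Proposition~\ref{prop:ramp}, $R[f]=\E_{\D_+}[\ell(f)]$ and $\widehat R[f]=\E_{\widehat\D_+}[\widehat\ell(f)]$.

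The function $\ell$ is monotone with values in $[0,1]$, so each set $I_u=\{t:\ell(t)>u\}$ is a half-line. Therefore
\[
\big|\E_{\D_+}[\ell(f)]-\E_{\widehat\D_+}[\ell(f)]\big|
=\bigg|\int_0^1\big(\D_+(f\in I_u)-\widehat\D_+(f\in I_u)\big)\,du\bigg|\le\epsilon_+(f).
\]
The endpoints $j_\alpha/n$ and $j_\beta/n$ are within $1/n$ of $\alpha$ and $\beta$, so $\psi(u-\frac1n)\le\widehat\psi(u)\le\psi(u+\frac1n)$ for all $u$. Since $|G-\widehat G|\le\epsilon_-(f)$ and $\psi$ is $\frac1{\beta-\alpha}$-Lipschitz,
\[
\big|\ell(t)-\widehat\ell(t)\big|\le\frac{\epsilon_-(f)+1/n}{\beta-\alpha}\qquad\text{for all }t .
\]
Average this over the positive scores $t=f(x_i^+)$ and add the two bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:gen}]
Let $\rho_N=\sqrt{(d\ln N+\ln(1/\delta))/N}$. For $N\ge2$ we have $4(2N+1)\le N^{9/2}$. So with $\epsilon=3\rho_N$, the bound in Lemma~\ref{lem:vc} is
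\[
2\Big(\frac{2N+1}{N^{9/2}}\Big)^d\delta^{9/2}\le\frac\delta2 .
\]
Thus, with probability at least $1-\delta$, we have $\epsilon_+(f)\le3\rho_m$ and $\epsilon_-(f)\le3\rho_n$ for all $f\in\F$. Also $1/n\le\rho_n$, because $n\ln n\ge1$. Proposition~\ref{prop:stable} now gives the result.
\end{proof}

\textbf{Samples of size one.} The condition $m,n\ge2$ is there only because $\ln1=0$. If $m=1$ or $n=1$, the stated bound exceeds $1$ for $\delta\le0.9$ and so holds trivially. For $\delta$ near $1$ it can fail, whatever the constant. For example, let $\D_+$ and $\D_-$ be uniform on $[0,1]$ and $[2,3]$, and let $\F$ consist of the functions that differ from $f(x)=x$ at one point. Then $d$ is finite and every $f\in\F$ has $R[f]=1$, but some $f\in\F$ has $\widehat R[f]=0$, however large the other sample is. Lemma~\ref{lem:vc} and Proposition~\ref{prop:stable} themselves hold for all sample sizes.

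\section{Conclusion and Open Questions}
The loss that the partial AUC assigns to a positive instance is a ramp function of the number of negatives above it. Monotonicity and Lipschitz continuity of the ramp give the generalization bound of \cite{NA}, and convexity of its lower part gives the most-violated constraint. Since Proposition~\ref{prop:stable} is deterministic, any other bound on $\epsilon_\pm(f)$, such as one for dependent data, can be used in place of Lemma~\ref{lem:vc}.

We have not addressed two questions raised in \cite{NA}: the consistency of minimizing the surrogate, and the dependence of the number of cutting plane iterations on $\beta-\alpha$. It would be interesting to know whether the closed form in Theorem~\ref{thm:mvc} helps with either.

\appendix
\section{Proofs}
\subsection{Proof of Lemma~\ref{lem:vc}}
\label{app:vc}
This is the usual symmetrization argument. It uses Sauer's lemma \cite{Sauer}: a family of sets of VC dimension $d$ has at most $\sum_{i\le d}\binom ki\le(k+1)^d$ distinct traces on any $k$ points.

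\begin{proof}
Let $\A$ be the family of sets $\{f\in I\}$, with $f\in\F$ and $I$ a half-line. On a finite set, each member of $\A$ agrees with some $\{f>t\}$ or with its complement. So $\A$ has at most $M=2(2N+1)^d$ traces on any $2N$ points. Since $\A$ is closed under complements, the supremum in the lemma equals $\Phi=\sup_{A\in\A}(\D(A)-\widehat\D(A))$.

Let $x_1,\dots,x_N$ be the sample, $x'_1,\dots,x'_N$ an independent copy, and $\sigma_1,\dots,\sigma_N$ independent uniform signs. For $\lambda>0$,
\[
\E\,e^{\lambda N\Phi}
\le\E\sup_{A\in\A}\exp\Big(\lambda\sum_{i=1}^N\sigma_i\big(\1(x_i'\in A)-\1(x_i\in A)\big)\Big)
\le M(\cosh\lambda)^N\le Me^{N\lambda^2/2}.
\]
The first step is Jensen's inequality over the copy, together with the fact that swapping any $x_i$ with $x'_i$ preserves the joint law. For the second, condition on the $2N$ points, bound the supremum by the sum over traces, and average over the signs. Markov's inequality with $\lambda=\epsilon$ gives $\P[\Phi>\epsilon]\le Me^{-N\epsilon^2/2}$.
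\end{proof}

\end{document}
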